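# Overlapping Childcare Waitlists

Claude

*Autonomous unpublished manuscript*

**Abstract.** A family that takes a childcare place leaves its name on every other list it joined, and each of these phantom listings can hold up a slot. Zhong, Li and Veeraraghavan (2026) study this friction at one center, with an exogenous acceptance curve. We place their offer process, with its exponential durations, in a large symmetric market where families decide how many listings to file. Families do not observe the lists and never withdraw. We study equilibrium enrollment as the cost of a listing tends to zero.

The outcome depends on the order of offers. If families list only on arrival, first-come-first-served and random order drive utilization to zero at every level of capacity. First-come-first-served does so even with perfectly accurate verification at any fixed frequency. Offering each slot to the newest listing attains an explicit positive limit, which no decentralized policy without verification can exceed. If families may reapply and there is no verification, the first two rules still drive utilization to zero whenever demand exceeds capacity. With frequent reapplication, newest-first attains the upper bound on enrollment that applies to a fully informed central planner. Under excess demand, however, families then spend their whole surplus on listings.

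## 1. Introduction

Childcare centers keep long waitlists and still have empty places. Zhong, Li and Veeraraghavan (2026), henceforth ZLV, explain this *phantom paradox* by two facts. Many listed families have already found care, and a center discovers this only by holding a slot while an offer goes unanswered or is declined. ZLV analyze one classroom that contacts families in random order, and they recommend verification and mixed-age capacity. They leave open what a shared platform across providers would achieve.

That question requires a model of the whole market, because one center's enrollments are the other centers' phantoms. It also requires a model of family behavior. An extra listing costs a family almost nothing and improves its chances, while the slot time that the listing wastes is borne by everyone else.

This paper asks how much enrollment such a market can sustain, and whether centers must share information to sustain it. We work with the stochastic system itself and assume neither a waiting-time distribution nor independence across centers. The number of centers and the time horizon first tend to infinity. The listing cost $c$ then tends to zero.

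### 1.1 Main Findings

We compare first-come-first-served (FCFS), random order of service (ROS) and last-come-first-served (LCFS). Table 1 summarizes the results, each of which holds in every symmetric equilibrium.

**Table 1.** Limiting enrollment as $c\to0$, without verification.

| Order of offers | Families list once | Families may reapply frequently |
|---|---|---|
| FCFS or ROS | Zero at every capacity | Zero if demand exceeds capacity |
| LCFS | The maximum over all decentralized policies | The central planner's upper bound |

First, the phantom paradox can consume all capacity. When families list once, utilization under FCFS and ROS is of order $c$. Behind this is a fact about every decentralized policy: as $c\to0$, either enrollment vanishes or the number of listings per family diverges.

Second, verification does not rescue FCFS when families list once. Verified lists point the centers to the same small group of senior families, who become phantoms before most offers are made.

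Third, reversing the order of offers prevents the collapse. When families list once, LCFS is optimal among all decentralized policies without verification, including policies that idle, discard listings or synchronize on a common clock. With ZLV's durations and families that all initially want a place, it attains more than 95 percent of the planner's bound at every demand level. The usual objection to LCFS is that people will rejoin the queue to get ahead. Here rejoining closes the remaining enrollment gap, because only families that still want a place do it.

### 1.2 Related Literature

**Phantoms and Congestion.** The slot and offer processes are those of ZLV. Roth and Xing (1997) showed that the turnaround time of offers can keep a market from clearing. The closest precedent for our collapse result is Arnosti, Johari and Kanoria (2021), in which cheap applications and unobserved availability can eliminate employers' surplus, and a platform responds by limiting applications. We show that enrollment itself can vanish, and that a rule each center can run alone restores it. Chéron and Decreuse (2017) and Albrecht, Decreuse and Vroman (2023) study phantoms in search markets, the latter with search directed toward young listings. The function in our Theorem 4 is the urn–ball function of Butters (1977). Albrecht, Gautier and Vroman (2006) study such frictions with multiple applications.

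**Queue Disciplines.** That LCFS protects an overloaded server from stale work is known from Doshi and Heffes (1986). Hassin (1985) showed that it can align joining incentives if rejoining is prevented. See also Che and Tercieux (2023) and Scarsini and Shmaya (2024). These papers concern a single queue. In our model, staleness is created by the other queues and the load is chosen by the families.

**Multiple Listing and Redundancy.** Armony and Plambeck (2005) study duplicate orders, and Ata, Skaro and Tayur (2017) study multiple listing for transplants. In large redundancy systems with a fixed number of copies and free cancellation, Gast and Van Houdt (2024) find numerically that FCFS outperforms LCFS. Lee, Pedarsani and Ramchandran (2017) consider cancellation overheads under a central scheduler. Our Lemma A.1 uses the interaction-graph method of Graham and Méléard (1994).

## 2. A Model of Overlapping Waitlists

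### 2.1 Centers, Families, and the Offer Process

**Centers.** There are $N$ centers with $K$ slots each. A slot is *open*, *pending* or *occupied*. An offer makes an open slot pending and resolves after an exponential time with rate $\gamma$. The slot then becomes occupied if the offer is accepted and open otherwise. A child stays for an exponential time with rate $\delta$. Initially all slots are open and all lists are empty.

**Families.** Families arrive as a Poisson process with rate $\lambda N$. Each has an independent patience $\tau\ge0$ with
$$\mathbb P(\tau>w)=p_0e^{-\theta w},\qquad w\ge 0,\quad p_0\in(0,1],\quad\theta>0.$$
A family's *age* is the time since its arrival. It is *active* at age $w$ if $w<\tau$ and it has received no earlier offer. Otherwise its listings are *phantoms*.

Each listing goes to an independently and uniformly chosen center and is offered a slot at most once. A family accepts exactly when it is active at the moment the offer is made. Simultaneous offers count in the order the listings were filed. The center learns the answer when the offer resolves.

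**Verification.** Each center holds verification rounds at the points of its own Poisson process with rate $\nu\ge0$. A phantom that is queried in a round reveals itself with probability $\phi\in(0,1]$, independently. The case $\nu=0$ means no verification.

**Policies.** Under a *local policy*, a center's actions are a measurable, nonanticipating function of its own listing times, slot events, answers and verification reports. They may also depend on calendar time, a private random seed and a public random seed. All centers use the same policy, which may depend on every parameter of the model. A local policy may leave slots open and may ignore listings forever.

FCFS, ROS and LCFS offer an open slot immediately to the oldest, a uniformly random, and the newest waiting listing, respectively.

### 2.2 Listing Decisions

A family gains $1$ from enrolling and pays $c>0$ per listing. It chooses a *plan* without observing its patience, the date or the state of the market. We consider two games.

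- In the **one-time game**, a plan is a number of listings, all filed on arrival.
- In the **reapplication game** with step $\varepsilon>0$, a plan also specifies a batch of listings for each age $\varepsilon,2\varepsilon,\dots$ up to $1/\varepsilon$. A later batch is filed only if the family is still active.

A batch has at most $1+1/c$ listings, since larger batches cost more than a place is worth.

Fix a horizon $H$ and let families draw plans independently from a distribution $\pi$. The payoff of a plan is the expected payoff of one additional family that uses it and arrives at a time $S$ uniform on $[0,H]$. We call $\pi$ an *equilibrium* if it is supported on plans of maximal payoff.

Equilibria exist by Kakutani's theorem. There are finitely many plans, and payoffs are continuous in $\pi$ because, up to an error $O(e^{-\theta L})$, they depend only on arrivals before $H+L$.

Let $A$ be $\lambda$ times a family's enrollment probability, and let $\Lambda$ be $\lambda$ times its expected number of listings. A **large-market equilibrium** is a limit of $(\pi,A,\Lambda)$ along equilibria with $N,H\to\infty$ and with $c$ and $\varepsilon$ fixed. Such limits exist by compactness. We write $d=\Lambda/\lambda$ for listings per family and $U=A/(K\delta)$ for slot utilization.

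A family's equilibrium payoff is $(A-c\Lambda)/\lambda$. Since filing nothing is allowed,
$$A\ge c\Lambda. \tag{1}$$

### 2.3 The Planner's Bound

Let $Z$ be the long-run rate of offers per center. On average $Z/\gamma$ slots are pending and $A/\delta$ are occupied, so
$$\frac Z\gamma+\frac A\delta\le K. \tag{2}$$
Since $A\le Z$ and $A\le\lambda p_0$,
$$A\le \bar A:=\min\{\lambda p_0,\bar\mu\},\qquad \bar\mu:=\frac{K\gamma\delta}{\gamma+\delta}. \tag{3}$$
This bound also applies to a planner who sees every family's status, as long as each offer holds a slot until it resolves. We say that *demand exceeds capacity* if $\lambda p_0>\bar\mu$.

**An Illustrative Example.** ZLV use $K=10$, $\delta=1/12$ and $\gamma=4$ per month, so $\bar\mu\approx0.82$. Take $p_0=1$ and $\lambda=\bar\mu$. If centers keep up with their lists by making an offer to every listing, then $Z=\lambda d$, and (2) gives $U\le1-d/49$. Each additional listing per family uses about two percent of capacity.

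## 3. The Phantom Paradox in Equilibrium

### 3.1 Why Listings Multiply

The next lemma describes a family's decision through one random variable $X$. It is the fraction of centers that would reach the family before its patience runs out. Let $\psi(y)=\mathbb E(\mathrm{Poisson}(y)-K)^+$.

**Lemma 1.** *Consider a large-market equilibrium of the one-time game, under any local policy and any $\nu\ge0$. There is a random variable $X\in[0,1]$ such that a family with $\ell$ listings enrolls with probability $v(\ell)=\mathbb E[1-(1-X)^\ell]$. Moreover:*

*(i) Families file $k$ or $k+1$ listings, where $k=\lfloor d\rfloor$, and $\mathbb E[X(1-X)^k]\le c$. If $k\ge1$, then $c\le\mathbb E[X(1-X)^{k-1}]$.*

*(ii) With $r=K(\gamma+\delta)+\nu$, for every $L>0$,*
$$\Lambda\,\mathbb E[X(1-X)]\ \ge\ e^{-r(L+1)}\,\psi\big(\Lambda(\mathbb EX-e^{-\theta L})^+\big).$$

Centers could make extra listings worthless by agreeing on whom to call, so that $X$ is always $0$ or $1$. Part (ii) shows that they cannot do so while enrolling anyone. A center sometimes receives more of the favored listings than it has slots.

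**Theorem 1 (Listings Diverge or Enrollment Vanishes).** *Fix $\nu\ge0$, $\eta>0$ and $n_0\ge 1$. There is $c_0>0$ such that, for $c<c_0$ and under every local policy, every large-market equilibrium of the one-time game has $d>n_0$ or $A<\eta$.*

### 3.2 Empty Classrooms and Long Waitlists

**Theorem 2 (Collapse).** *Suppose $\nu=0$ and centers use FCFS or ROS.*

*(i) In the one-time game, for any parameter values, there is $C<\infty$ such that every large-market equilibrium with $c<p_0/2$ satisfies*
$$c/C\le U\le Cc.$$
*The probability that a listing receives an offer within any fixed time is $O(c)$.*

*(ii) In the reapplication game, if demand exceeds capacity, then $U\to0$ as $c\to0$, uniformly over $\varepsilon$ and over large-market equilibria. The length of a typical list tends to infinity in probability.*

With a fixed acceptance probability, phantoms leave a bounded share of slots empty, about five percent in ZLV's baseline example. Theorem 2 shows that this share is not bounded away from one when families respond. They add listings until one more is worth no more than $c$. Under the conditions of the theorem, that happens only when offers arrive too late to be of use.

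## 4. Remedial Policy: Waitlist Verification

Theorem 1 limits what verification can do in the one-time game. Suppose a center contacts at least a fixed fraction $q$ of its listings, by offer or by query. It then makes at least $q\lambda d$ contacts per unit time. As $c\to0$, either its enrollment vanishes or its number of contacts diverges.

Under FCFS, even free contacts do not help.

**Theorem 3 (Collapse Despite Verification).** *Fix $\nu<\infty$ and $\phi\in(0,1]$. Suppose centers use FCFS, query all waiting listings in every round, and delete the revealed phantoms. In the one-time game, $U\to0$ as $c\to0$, uniformly over large-market equilibria.*

When each family is on many lists, a small group of the oldest active families appears on nearly all of them. An accurate round moves a member of this group to the head of the list. Other centers are about to call the same family, so it is usually gone before a slot is released.

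## 5. Remedial Policy: Newest Listing First

Throughout this section $\nu=0$.

### 5.1 The Best Local Policy When Families List Once

Define $m(z)=\lambda p_0(1-e^{-z/\lambda})$. Let $z^*$ be the unique solution of
$$\frac{z^*}{\gamma}+\frac{m(z^*)}{\delta}=K, \tag{4}$$
and set $A^*=m(z^*)$ and $h^*=z^*/\lambda$.

**Theorem 4 (Optimality of LCFS).** *Consider the one-time game without verification.*

*(i) We have $\limsup_{c\to0}\sup A\le A^*$, where the supremum is over all local policies and their large-market equilibria.*

*(ii) Under LCFS, $A\to A^*$ as $c\to0$, uniformly over large-market equilibria. A family's payoff tends to $p_0[1-(1+h^*)e^{-h^*}]>0$.*

Centers that do not communicate sometimes call the same family. When listings are numerous, the best they can do is to give each family a Poisson number of offers with the same mean, and to make those offers before it loses patience. LCFS does both.

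**Proposition 1 (The Remaining Gap).** *Let $h_0$ solve $h_0/p_0=1+(\gamma/\delta)e^{-h_0}$. For every $\lambda$ and $K$,*
$$A^*\ge(1-e^{-h_0})\,\bar A,$$
*with equality when $\lambda p_0=\bar\mu$.*

For $\gamma/\delta=48$, the factor is about $0.956$ when $p_0=1$. It is about $0.896$ at ZLV's value $p_0=0.38$.

### 5.2 When Families May Reapply

**Theorem 5 (LCFS Attains the Planner's Bound).** *Consider the reapplication game under LCFS without verification. As $c\to0$ and $\varepsilon\to0$, at any relative speed,*
$$A\to\bar A=\min\{\lambda p_0,\bar\mu\},$$
*uniformly over large-market equilibria. A family's payoff tends to $p_0$ if $\lambda p_0<\bar\mu$, and to $0$ if $\lambda p_0>\bar\mu$.*

The proof does not need to identify the equilibrium plans. A center with a nonempty list makes offers at rate at least $\bar\mu$ on average, and under LCFS a fresh listing competes for them on equal terms. We show that a family filing small batches until it succeeds obtains a place at an expected cost of at most about $c\Lambda/\bar\mu$, whatever the others do. Equilibrium plans must do as well. Hence, up to a vanishing error,
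$$A\ \ge\ \frac{c\Lambda}{\bar\mu}\,\bar\mu+\Big(1-\frac{c\Lambda}{\bar\mu}\Big)\lambda p_0. \tag{5}$$
The right side is a weighted average of capacity and demand, so it is at least $\bar A$.

Theorem 5 is a statement about enrollment. When demand exceeds capacity, competition for the top of the list dissipates the families' surplus, as in the contests of Tullock (1980). Restricting families to one round of listings gives up a little enrollment and preserves some of that surplus.

**Numerical Illustration (Example Revisited).** Table 2 evaluates the limits in Theorems 2, 4 and 5 for ZLV's durations and $p_0=1$.

**Table 2.** Limiting utilization with $\gamma/\delta=48$ and $p_0=1$.

| $\lambda/\bar\mu$ | FCFS or ROS, one-time | LCFS, one-time | LCFS, reapplication |
|---|---|---|---|
| 0.80 | 0 | 0.784 | 0.784 |
| 1.00 | 0 | 0.936 | 0.980 |
| 1.25 | 0 | 0.961 | 0.980 |
| 2.00 | 0 | 0.972 | 0.980 |

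## 6. Concluding Remarks

In a large market with cheap listings, the order of offers can decide whether nearly all or nearly none of the attainable enrollment takes place. It therefore also determines how much a shared platform could add. Relative to LCFS, the enrollment gain is at most the gap in Proposition 1, and it vanishes when families can reapply frequently.

These are limit results. Our constants do not say how small $c$ must be in practice, and complete collapse in the example would take dozens of listings per family. We have not determined enrollment under ROS with verification, or under FCFS and ROS with reapplication when demand does not exceed capacity.

The model also treats all families alike. LCFS gives up seniority and would favor families for whom listing is easier. How to protect the others without reviving the collapse is a natural next question.

## References

Albrecht, J., B. Decreuse and S. Vroman (2023). Directed search with phantom vacancies. *International Economic Review* 64.

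Albrecht, J., P. Gautier and S. Vroman (2006). Equilibrium directed search with multiple applications. *Review of Economic Studies* 73.

Armony, M. and E. Plambeck (2005). The impact of duplicate orders on demand estimation and capacity investment. *Management Science* 51.

Arnosti, N., R. Johari and Y. Kanoria (2021). Managing congestion in matching markets. *Manufacturing & Service Operations Management* 23.

Ata, B., A. Skaro and S. Tayur (2017). OrganJet: Overcoming geographical disparities in access to deceased donor kidneys in the United States. *Management Science* 63.

Butters, G. (1977). Equilibrium distributions of sales and advertising prices. *Review of Economic Studies* 44.

Che, Y.-K. and O. Tercieux (2023). Optimal queue design. arXiv:2307.07746.

Chéron, A. and B. Decreuse (2017). Matching with phantoms. *Review of Economic Studies* 84.

Doshi, B. and H. Heffes (1986). Overload performance of several processor queueing disciplines for the M/M/1 queue. *IEEE Transactions on Communications* 34.

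Gast, N. and B. Van Houdt (2024). Approximations to study the impact of the service discipline in systems with redundancy. arXiv:2401.07713.

Graham, C. and S. Méléard (1994). Chaos hypothesis for a system interacting through shared resources. *Probability Theory and Related Fields* 100.

Hassin, R. (1985). On the optimality of first come last served queues. *Econometrica* 53.

Last, G. and M. Penrose (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Lee, K., R. Pedarsani and K. Ramchandran (2017). On scheduling redundant requests with cancellation overheads. *IEEE/ACM Transactions on Networking* 25.

Roth, A. and X. Xing (1997). Turnaround time and bottlenecks in market clearing: Decentralized matching in the market for clinical psychologists. *Journal of Political Economy* 105.

Scarsini, M. and E. Shmaya (2024). A characterization of universally optimal queueing regimes. arXiv:2401.13812.

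Tullock, G. (1980). Efficient rent seeking. In *Toward a Theory of the Rent-Seeking Society*. Texas A&M University Press.

Zhong, Y., J. Li and S. Veeraraghavan (2026). Childcare waitlists. arXiv:2610.12732.

## Appendix A. Auxiliary Results

**Conventions.** Fix $c$, $\varepsilon$ and a sequence that defines a large-market equilibrium. We pass to subsequences freely. The symbol $o(1)$ refers to this sequence and means convergence in probability for random terms. Constants $C$ depend only on $\lambda,p_0,\theta,K,\gamma,\delta,\nu$. Let $n$ be the largest number of listings in any plan.

We build the market from the seeds, the marked Poisson process of families, and independent Poisson clocks. A family's marks are its patience, plan, centers and verification coins. Each slot has a rate-$\gamma$ clock that resolves its offer, if any, and a rate-$\delta$ clock that ends its stay, if any. Each center has a rate-$\nu$ verification clock.

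A ring of any of a center's clocks is a *tick*, so ticks have rate $r=K(\gamma+\delta)+\nu$. A tick that frees a slot is a *release*. A family is *patient* while its age is below $\tau$.

At any time the number of patient families is Poisson with mean at most $\lambda N/\theta$. Boundary effects at $H$ are therefore negligible, and $A$ and $\Lambda$ are also the limiting rates per center of accepted offers and of listings in $[0,H]$. At each center, offers and resolutions differ by at most $K$, as do accepted offers and departures. This justifies (2).

We use five elementary facts.

- **(F1)** In any interval, a center's offers number at most its ticks plus the slots that were open at the start.
- **(F2)** The centers chosen by the listings filed after a given time, taken in order of filing, are i.i.d. uniform. They are independent of the past and of all ticks.
- **(F3)** In the one-time game, a center's listings in a bounded interval are Poisson with rate $\Lambda+o(1)$, outside an event of probability $O(1/N)$. Two given centers share a family from that interval with probability $O(1/N)$. By Chebyshev's inequality, the fraction of centers that meet a condition on their own listings and ticks in the interval is within $o(1)$ of its mean.
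- **(F4)** Under FCFS, ROS or LCFS with $\nu=0$, an added listing changes nothing else until it is offered a slot. For ROS, realize each draw by giving every listing a fresh uniform score.
- **(F5)** The expected sum of a function over the families equals the integral, against their intensity, of its expected value for one added family. The analogous identity holds for tuples of distinct families. These are the Mecke equations (Last and Penrose 2017, Theorems 4.1 and 4.4).

A *test listing* belongs to an added family with one listing and infinite patience. Let $T_j(s)$ be the time until an offer for a test listing filed at center $j$ at time $s$. Define
$$X(s,w)=\frac1N\sum_{j=1}^N\mathbf 1\{T_j(s)<w\}.$$

**Lemma A.1.** *Consider the one-time game under a local policy, an interval $[a,b]$ and a set $J$ of centers. Suppose two copies of the market differ only from time $a$ on, and only in ticks of centers in $J$ and in families all of whose listings lie in $J$.*

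*There is a set $\mathcal C(J)\supseteq J$ outside which every center has the same history up to $b$ in both copies. It is determined by $J$, the common Poisson families and the ticks outside $J$. If $J$ is independent of those families and of the ticks, then $\mathbb E|\mathcal C(J)|\le C'\,\mathbb E|J|$, where $C'$ depends only on $b-a$, $n$ and the model's rates.*

*Proof.* Call a common Poisson family *relevant* if it is patient at some time in $[a,b]$. A *chain* is a sequence of distinct centers $i_0\in J$ and $i_1,\dots,i_m\notin J$ with two properties: consecutive centers share a relevant family, and $i_1,\dots,i_m$ have ticks at increasing times in $[a,b]$. Let $\mathcal C(J)$ consist of $J$ and the endpoints of chains.

Suppose the observations of a center $i\notin J$ first differ at time $u\le b$. Then $u$ is a tick of $i$ at which an answer or a report differs. The family concerned is relevant, and another of its centers, $i'$, has acted differently by time $u$. Either $i'\in J$, or the observations of $i'$ first differed at one of its own ticks. That tick is strictly before $u$, because ticks almost surely do not coincide. Repeating the argument gives a chain ending at $i$.

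In a shortest chain the linking families are distinct. The expected number of relevant families at a center is at most $\lambda n(b-a+1/\theta)$, and each leads to at most $n$ centers. By (F5), the expected number of such chains of length $m$ from one center is at most
$$\big[\lambda n^2(b-a+1/\theta)\big]^m\,\frac{[r(b-a)]^m}{m!}.$$
The sum over $m$ is finite. ∎

**Lemma A.2.** *In the one-time game under a local policy, add a family at time $s$ with random centers $j_1,\dots,j_\ell$, where $\ell\le n$. For fixed $L$, the following hold with probability $1-O(1/N)$, uniformly in $s$.*

*(i) The family receives an offer before age $\tau\wedge L$ if and only if $T_{j_i}(s)<\tau\wedge L$ for some $i$.*

*(ii) If $\nu=0$, its $i$th listing receives an offer before age $L$ if and only if $T_{j_i}(s)<L$.*

*Proof.* Fix $i$ and let $J$ be the set of centers of the other listings. Since $j_i$ is uniform and independent of $\mathcal C(J)$, Lemma A.1 on $[s,s+L]$ gives $\mathbb P(j_i\in\mathcal C(J))=O(1/N)$.

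For (i), until its first offer or the end of its patience, the family is indistinguishable from $\ell$ test listings. Compare that market with the market containing only the $i$th test listing.

For (ii), without verification the $i$th listing can be replaced by a test listing until it receives an offer. Compare that market with the one from which the rest of the family is deleted.

In both cases the two markets differ only within $J$. ∎

**Lemma A.3.** *Suppose $\nu=0$ and centers use FCFS or ROS, in either game. Let $Q$ be the length of a given list at time $S$, and let $Y$ be an independent Poisson variable with mean $r$. For every integer $M\ge1$,*
$$A\le\frac{r^2}{\theta M}+\limsup\mathbb E(M+K+Y-Q)^+ .$$

*Proof.* Consider a listing that finds $q\ge M$ others waiting. Under either rule, it receives one of the next $i$ offers with probability at most $i/(q+1)$. By (F1), the offers made during its family's remaining patience number at most the ticks in that period, whose mean is at most $r/\theta$. So the listing produces an enrollment with probability at most $r/(\theta(q+1))$.

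Give a list of length $q$ the potential $\sum_{M<i\le q}1/i$. Such a listing raises the potential by $1/(q+1)$, and an offer lowers it by at most $1/M$. The expected potential at time $H$ is $O(\log H)$. Hence the expected sum of $1/(q+1)$ over these listings is at most $rH/M+o(H)$, and they contribute at most $r^2/(\theta M)$ to $A$.

By (F1), at most $(M+K+Y-Q)^+$ listings in $(S,S+1]$ find fewer than $M$ waiting, where $Y$ counts the ticks in that interval. ∎

For the last lemma, let $x_j$ be the number of occupied slots at center $j$. Let $y_j$ be $x_j$ plus the number of its pending offers that will be accepted. Define
$$z_j=\gamma(K-y_j)+\delta x_j\in[0,r].$$
The center's release rate is at most $z_j$, with equality when it has no open slot. Write $x,y,z$ for the averages over centers, and $\mathcal A(t)$ for the number of accepted offers per center made by time $t$.

An accepted offer lowers $z$ by $\gamma/N$. Resolutions of accepted offers raise it by $\delta/N$ at rate $N\gamma(y-x)$, and departures change it by $(\gamma-\delta)/N$ at rate $N\delta x$. Therefore
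$$dz=\delta(\gamma K-z)\,dt-\gamma\,d\mathcal A+d\mathcal M, \tag{6}$$
where $\mathcal M$ is a martingale with variance $O(1/N)$ per unit time.

Let $I(t)$ be the number of listings per center filed by time $t$. Let $q_w>0$ be the probability that a slot's $\gamma$-clock and then its $\delta$-clock ring within time $w$. This pattern forces a release from any slot that is not open.

**Lemma A.4.** *Suppose $\nu=0$ and centers use LCFS, in either game. Fix $w\in(0,1/r]$ and let $R(s)=\int_0^we^{-[I(s+t)-I(s)]}dt$. Then*
$$X(S,w)\ge e^{-rw}z(S)R(S)-o(1), \tag{7}$$
$$X(S,w)\ge q_w\,e^{-[I(S+w)-I(S)]}-o(1), \tag{8}$$
$$\mathbb E[1/R(S)]\le\Lambda+1/w+o(1). \tag{9}$$

*Proof.* Condition on $S=s$ and on the past. Let $N\sigma_j$ be the position of the first listing sent to center $j$ among those filed after $s$. Center $j$ receives no listing in $(s,s+t]$ exactly when $\sigma_j>I(s+t)-I(s)$. By (F2), the $\sigma_j$ are independent of the ticks, and any two of them converge to independent unit exponentials.

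A test listing at a center with no open slot receives an offer at the center's first tick, provided that tick is a release and no listing has arrived before it. Split $[0,w]$ into $M$ equal pieces. For a piece $(t',t'']$ and $a\ge0$, consider the centers with no open slot whose first tick is a release in $(s+t',s+t'']$ and which have $\sigma_j>a$. By Chebyshev's inequality, their fraction is
$$\tilde z\,e^{-a}\int_{t'}^{t''}e^{-rt}dt+o(1),$$
where $\tilde z$ is $1/N$ times the sum of $z_j$ over centers with no open slot.

Both the fraction and its approximation are monotone in $a$, so the error is uniform in $a$. We may therefore take $a=I(s+t'')-I(s)$. Summing over the pieces gives at least $e^{-rw}\tilde z\,(R(s)-w/M)-o(1)$. A center with an open slot makes its offer at once, and $1\ge z_jR(s)$. Adding these centers and letting $M\to\infty$ proves (7).

The same argument proves (8), applied to the centers whose first slot has the pattern defining $q_w$ and which have $\sigma_j>I(s+w)-I(s)$.

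For (9), let $F(s)=\int_s^{s+w}e^{-I(t)}dt$, so that $F(s)\ge we^{-I(s+w)}$. For almost every $s$,
$$\frac1{R(s)}=\frac{e^{-I(s)}}{F(s)}=-\frac{F'(s)}{F(s)}+\frac{e^{-I(s+w)}}{F(s)}\le-(\log F)'(s)+\frac1w .$$
Since $F(0)\le w$, integration gives $\int_0^Hds/R(s)\le I(H+w)+H/w$. Take expectations and divide by $H$. ∎

## Appendix B. Proofs from Section 3

### B.1 Proof of Lemma 1

Let $X$ be a limit in law of $X(S,\tau)$. Lemma A.2(i), followed by $L\to\infty$, gives the formula for $v$.

*(i)* The limit $\pi$ is supported on maximizers of $v(\ell)-c\ell$, all of which are at most $1/c$. The increments $v(\ell+1)-v(\ell)=\mathbb E[X(1-X)^\ell]$ strictly decrease as long as they are positive. So there are at most two maximizers, and they are adjacent. Hence $k=\lfloor d\rfloor$ is a maximizer, which gives both inequalities.

*(ii)* Fix an integer $a\ge0$ and a center $j$. Let $\mathcal P$ be the families that arrive in $[a,a+1]$, have $\tau\le L$, and list exactly once at $j$. Their pairs $(s,\tau)$ form a Poisson process with intensity $(\Lambda+o(1))\,ds\,\mathbb P(d\tau)$. Integrals below are over these pairs, against $ds\,\mathbb P(d\tau)$. Let $\mathcal B$ be the event that $j$ has no tick in $[a,a+L+1]$.

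Define $X'$ like $X(\cdot,\cdot)$, but in the market from which we delete $\mathcal P$ and the ticks of $j$ in that interval. Then $X'$, $\mathcal P$ and $\mathcal B$ are independent. Apply Lemma A.1 with $J$ consisting of $j$ and the centers of the families in $\mathcal P$. It gives $\mathbb E|X'(s,\tau)-X(s,\tau)|=O(1/N)$.

Select each family in $\mathcal P$ independently with probability $X'(s,\tau)$. Given $X'$, the number selected is Poisson with mean $(\Lambda+o(1))\int X'$. On $\mathcal B$, center $j$ makes at most $K$ offers in $[a,a+L+1]$. Let $D$ count the selected families that receive no offer from $j$ before age $\tau$. Since $\psi$ is convex and Lipschitz,
$$\mathbb E[D\mathbf 1_{\mathcal B}]\ge e^{-r(L+1)}\psi\Big(\Lambda\int\mathbb EX(s,\tau)\Big)-o(1).$$

On $\mathcal B$, center $j$ observes only listing times during this interval. It therefore treats an added family's listing exactly as it would treat a test listing. By (F5),
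$$\mathbb E[D\mathbf 1_{\mathcal B}]\le\Lambda\int\mathbb E\big[X(s,\tau)\mathbf 1\{T_j(s)\ge\tau\}\big]+o(1).$$
Averaging over $j$ turns the indicator into $1-X(s,\tau)$. Now average over $a<H$, use the convexity and monotonicity of $\psi$, and note that $\mathbb P(\tau>L)\le e^{-\theta L}$. ∎

### B.2 Proof of Theorem 1

We may take $n_0$ to be an integer. Suppose $d\le n_0$ and $A\ge\eta$. Since $v(\ell)\le\ell\,\mathbb EX$, we have $\Lambda\mathbb EX\ge\eta$. Choose $L$ with $\lambda n_0e^{-\theta L}\le\eta/2$. Lemma 1(ii) gives
$$\mathbb E[X(1-X)]\ge\kappa:=\frac{e^{-r(L+1)}\psi(\eta/2)}{\lambda n_0}>0.$$
By Lemma 1(i) and Jensen's inequality,
$$c\ge\mathbb E[X(1-X)^{k}]\ge\mathbb E\big[(X(1-X))^{n_0}\big]\ge\kappa^{n_0}.$$
Take $c_0=\kappa^{n_0}$. ∎

### B.3 Proof of Theorem 2(i)

*Listings are bounded.* If $\Lambda>r$, then (F1) and the law of large numbers give $Q\to\infty$ in probability. Lemma A.3 then gives $A=0$, contradicting (1). Hence $k\le d\le r/\lambda$.

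*Upper bound.* We show that $\mathbb EX\le Cc$. For $k=0$ this is Lemma 1(i), so let $k\ge1$.

A center that receives at least $K$ listings in $(s-1,s)$ and has no tick in $(s-1,s+1)$ has $T_j(s)\ge1$. By (F3), with probability $1-o(1)$,
$$1-X(S,1)\ge b:=\tfrac12e^{-2r}\,\mathbb P(\mathrm{Poisson}(\lambda)\ge K).$$
If $T_j(s)\ge w>0$ and $j$ has no tick in $[s+w,s+w+2)$, then $T_j(s)\ge w+2$. These ticks are independent across centers and independent of the past. Fix an integer $L$. With probability $1-o(1)$, for all integers $1\le w\le L$,
$$1-X(S,w)\ge b\quad\Longrightarrow\quad1-X(S,w+2)\ge b_1:=\tfrac12be^{-2r}.$$

On these events, let $w_0\ge2$ be the first integer with $1-X(S,w_0)<b$, or infinity if there is none.

**Case 1:** $w_0>L$. Then $1-X(S,\cdot)\ge b_1$ on $[0,L]$.

**Case 2:** $w_0\le L$. Then $1-X(S,\cdot)\ge b_1$ on $[0,w_0+1]$. Since $X(S,w_0)\ge1/2$,
$$\int_{w_0+1}^\infty\theta e^{-\theta w}X(S,w)\,dw\le\frac2{e^\theta-1}\int_{w_0}^{w_0+1}\theta e^{-\theta w}X(S,w)\,dw .$$

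Combine the cases, take expectations, and let $L\to\infty$. This gives
$$\mathbb EX\le\Big(1+\frac2{e^\theta-1}\Big)b_1^{-k}\,\mathbb E[X(1-X)^k]\le Cc.$$
Therefore $A\le\Lambda\mathbb EX\le Cc$. The claim about offers follows from Lemma A.2(ii) and $\mathbb EX(S,\tau)\ge p_0e^{-\theta w}\mathbb EX(S,w)$.

*Lower bound.* If $\Lambda\le\bar\mu/2$, the mean number of slots that are not open is at most $\Lambda(1/\gamma+1/\delta)\le K/2$. On average, at least half of the centers then have an open slot. So $\mathbb EX\ge p_0/2>c$, and $k\ge1$ by Lemma 1(i). In every case $\Lambda\ge\min\{\lambda,\bar\mu/2\}$, and (1) completes the proof. ∎

### B.4 Proof of Theorem 2(ii)

None of the constants in this proof depends on $c$ or $\varepsilon$.

*Step 1: Every long window contains families that fail to enroll.* Suppose $\alpha$ accepted offers per center are made in a window of length $\ell'$. Resolutions of accepted offers and departures each number at least $\alpha-K$ per center. Up to $o(1)$, these counts equal $\gamma\int(y-x)$ and $\delta\int x$. Since $y\le K$, we get $\alpha\le K+\bar\mu\ell'+o(1)$.

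Because $\lambda p_0>\bar\mu$, we can choose $0<w<L$ and $\ell$ such that, with $\ell'=\ell+L$,
$$2\beta:=\lambda\ell\,\mathbb P(w<\tau\le L)-K-\bar\mu\ell'>0.$$
For any $t$, with probability $1-o(1)$, at least $\beta N$ families arrive in $[t,t+\ell]$, have $\tau>w$, and never enroll.

*Step 2: Quiet times are rare.* Fix an integer $B$ and $\eta>0$. Call $t$ *quiet* if both of the following hold:

- (a) at least $\eta N$ lists have length at most $B$ at time $t$;
- (b) at most $BN$ listings are filed in $(t,t+\ell']$.

Call a center *fast* if its list at time $t$ has length at most $B$, it receives at most $2B$ of the next $BN$ listings, and its first slot has $3B+1$ successive $\gamma$-then-$\delta$ patterns in every subinterval of $[t,t+\ell']$ of length $w$.

By (F2) and Markov's inequality, the second condition has conditional probability at least $1/2$. The third is independent of it and has a probability $q>0$ that depends only on $B$ and the constants above. By Chebyshev's inequality, on (a) there are at least $\eta qN/3$ fast centers, outside an event of probability $o(1)$.

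If $t$ is quiet, a fast center has at most $3B$ listings to serve in the window. An extra listing filed there during $[t,t+\ell]$ therefore receives an offer within time $w$. Each family from Step 1 would then enroll with probability at least $\eta q/3$ by adding one listing on arrival.

This deviation is available, because an equilibrium initial batch is at most $1/c$. By (F4), it never turns a success into a failure, and it raises costs by at most $c$. So in equilibrium it raises the enrollment probability by at most $c$. Summing over the families that arrive in $[S,S+\ell]$ and using (F5),
$$\mathbb P(S\text{ is quiet})\cdot\frac{\beta\eta q}{3}\le\lambda\ell c+o(1).$$

*Step 3: Lists are long.* If (a) fails, all but a fraction $\eta$ of the lists exceed $B$. If (b) fails, the next $BN$ listings are all filed within the window. A given center receives fewer than $B/2$ of them with probability at most $4/B$, by Chebyshev's inequality. Apply (F1) up to time $S+\ell'$, whose law is within $o(1)$ of that of $S$ in total variation. We obtain
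$$\mathbb P(Q<B/4)\le\frac{3\lambda\ell c}{\beta\eta q}+\eta+\frac4B+\mathbb P\big(K+\mathrm{Poisson}(r\ell')>B/4\big)+o(1).$$
Take $B$ large and $\eta$ small, and then $c$ small. This shows that $Q\to\infty$ in probability as $c\to0$. Lemma A.3 gives $\limsup_{c\to0}A\le r^2/(\theta M)$ for every $M$. ∎

## Appendix C. Proofs from Section 4

### C.1 Proof of Theorem 3

By Theorem 1, it suffices to show that $A\le Ck^{-1/4}$ for large $k=\lfloor d\rfloor$. Set $\eta=\sqrt{(1+2\lambda/\theta)/k}<1$ and fix a time $t$.

By Lemma 1(i), the expected number of patient families with fewer than $k$ listings is $o(N)$. Call the other patient families *regular*. With probability $1-o(1)$ there are at most $2\lambda N/\theta$ of them.

Given this, consider the event that some $\lceil\eta N\rceil$ regular families all avoid some set of $\lceil\eta N\rceil$ centers. Its probability is at most
$$2^{2\lambda N/\theta}\,2^N(1-\eta)^{k\eta N}\le(2/e)^{(1+2\lambda/\theta)N}=o(1).$$

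Outside this event, at most $2\lceil\eta N\rceil$ distinct active regular families head a list. This is clear if there are fewer than $\lceil\eta N\rceil$ active regular families. Otherwise, let $\mathcal F$ be the oldest $\lceil\eta N\rceil$ of them. An active family is still on every list it joined, so fewer than $\lceil\eta N\rceil$ lists contain no member of $\mathcal F$. On every other list, an active regular head must belong to $\mathcal F$.

Now count the accepted offers made in $(t,t+\Delta]$.

- A center with a nonempty list at $t$ and at most one tick can make an offer only to its head at $t$. Each family accepts at most once, so these centers contribute at most $2\eta N+o(N)$ in expectation.
- A center with a nonempty list and $Y\ge2$ ticks makes at most $Y$ offers, and $\mathbb E[Y\mathbf 1\{Y\ge2\}]\le(r\Delta)^2$.
- A center with an empty list makes at most $K+r\Delta$ offers in conditional expectation. Its list is nonempty if the last $K+1$ of its listings and ticks were all listings. So it is empty at time $S$ with probability at most $(K+1)r/\Lambda+o(1)$.

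Averaging over $t$ gives
$$A\Delta\le2\eta+(r\Delta)^2+\frac{(K+r\Delta)(K+1)r}{\Lambda}.$$
Take $\Delta=\sqrt\eta$ and use $\Lambda\ge\lambda k$. ∎

## Appendix D. Proofs from Section 5

### D.1 Proof of Theorem 4

*(i)* Let $g=\sup_{L\in\mathbb N}\lim\mathbb EX(S,L)$. Lemma A.2(ii) and (F5) give $Z\ge\Lambda g$. The function $1-(1-u)^\ell$ is concave in $u$ for integer $\ell$, and it is concave in $\ell$. Lemma A.2(i) and Jensen's inequality therefore give
$$A\le\lambda p_0\big[1-(1-g)^d\big].$$
Since $g\le Z/(\lambda d)$ and $Z\le K\gamma$, this yields $A\le m(Z)+C/d$ for large $d$.

If $Z\le z^*$, then $A\le A^*+C/d$. If $Z>z^*$, then $A<A^*$ by (2) and (4). Theorem 1 with $\eta=A^*$ covers equilibria in which $d$ is not large.

*(ii)* We first show that $d\to\infty$. Suppose $d\le n_0$. By (8) and Jensen's inequality, $\mathbb EX\ge\kappa$ for some $\kappa>0$ that depends on $n_0$ but not on $c$. For $c<\kappa$, Lemma 1(i) gives $k\ge1$, so $A\ge\lambda\kappa$. This contradicts Theorem 1 for small $c$.

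Write $\mathrm{err}$ for terms that vanish when $N,H\to\infty$ and then $c\to0$. Since $\Lambda>r$ for small $c$, (F1) shows that only a fraction $o(1)$ of centers have an open slot at time $S$. Hence the largest change in $z$ over $[S,S+w]$ has mean at most $Cw+o(1)$.

In the one-time game, $R(S)=(1-e^{-\Lambda w})/\Lambda+o(1)$. So (7) gives, for fixed $w\le1/r$,
$$kX(S,w)\ge e^{-rw}z(S)/\lambda-\mathrm{err}. \tag{10}$$

Apply (6) to the bounded function $((z-z^*)^+)^2$. Its derivative $G=2(z-z^*)^+$ is Lipschitz, so second-order jump terms contribute $O(1/N)$ per unit time. Thus
$$\mathbb E\big[G(S)\,\delta(\gamma K-z(S))\big]=\frac\gamma H\,\mathbb E\int_0^HG(t-)\,d\mathcal A(t)+o(1).$$
Since $G\ge0$, we may bound the right side from below by keeping only families that accept before age $w$. By (F4), (F5) and (10), it is at least
$$\gamma\lambda p_0e^{-\theta w}\,\mathbb E\big[G(S)(1-e^{-kX(S,w)})\big]-Cw-o(1)\ \ge\ \gamma\,\mathbb E[G(S)m(z(S))]-Cw-\mathrm{err}.$$
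For $z\ge z^*$, (4) gives $\delta(\gamma K-z)-\gamma m(z)\le-\delta(z-z^*)$. Since $w$ is arbitrary,
$$\mathbb E\big[((z(S)-z^*)^+)^2\big]=\mathrm{err}.$$

Averaging (6) itself gives $\gamma A=\delta(\gamma K-\mathbb Ez(S))+o(1)$. Hence $A\ge\delta(K-z^*/\gamma)-\mathrm{err}=A^*-\mathrm{err}$. With part (i), this proves $A\to A^*$. It also follows that $\mathbb Ez(S)\to z^*$, and so $z(S)\to z^*$ in probability.

For the payoff, (10) now gives $d\,X(S,\tau)\ge h^*\mathbf 1\{\tau>0\}-\mathrm{err}$ in probability. By (2), also $d\,\mathbb EX\le p_0dg\le p_0Z/\lambda\le p_0h^*+\mathrm{err}$. Therefore $d\,X(S,\tau)\to h^*\mathbf 1\{\tau>0\}$ in $L^1$. The two inequalities in Lemma 1(i) yield $cd\to p_0h^*e^{-h^*}$, and the payoff is $A/\lambda-cd$. ∎

### D.2 Proof of Proposition 1

By (4), $h^*$ decreases in $\lambda$, and it equals $h_0$ when $\lambda p_0=\bar\mu$.

**Case 1:** $\lambda p_0\le\bar\mu$. Then $h^*\ge h_0$ and $A^*/\bar A=1-e^{-h^*}$.

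**Case 2:** $\lambda p_0\ge\bar\mu$. Then $h^*\le h_0$, $\bar A=\bar\mu$, and
$$A^*=K\Big/\Big(\frac1\delta+\frac{h^*}{\gamma p_0(1-e^{-h^*})}\Big),$$
which decreases in $h^*$.

In both cases the ratio is smallest at $h^*=h_0$. ∎

### D.3 Proof of Theorem 5

*Step 1: Once lists are long, offers are made at rate at least $\bar\mu$.* Let $s^*=\inf\{t:I(t)\ge4rH\}$. By (F2), with probability $1-o(1)$, the number of the first $\lceil4rHN\rceil$ listings sent to a given center exceeds $K$ plus its number of ticks in $[0,H]$. By (F1), such a center has no open slot during $[s^*,H]$. So the number of open slots per center is $o(1)$, uniformly on that interval.

Offers equal releases minus the increase in open slots, and releases per center have intensity at most $z$. Substituting into (6),
$$dz\ge(\gamma+\delta)(\bar\mu-z)\,dt+d\xi,$$
where $\xi$ is $\gamma$ times the number of open slots per center plus a martingale with variance $O(1/N)$ per unit time.

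For fixed $\ell$, the oscillation of $\xi$ over $[S-\ell,S]$ is $o(1)$ on the event $\{S\ge s^*+\ell\}$. On that event, variation of constants gives $z(S)\ge\bar\mu(1-e^{-(\gamma+\delta)\ell})-o(1)$. Since $\mathbb P(s^*\le S<s^*+\ell)\le\ell/H$ and $\ell$ is arbitrary,
$$z(S)\ge\bar\mu-o(1)\quad\text{on }\{S\ge s^*\}. \tag{11}$$

*Step 2: A deviation.* Fix a small $\eta>0$. Let $k=\lceil\eta/c\rceil$ and $L=\lceil\eta^{-2}\rceil$, and let $w\in[\eta^3,2\eta^3]$ be a multiple of $\varepsilon$. For small $\varepsilon$, one available plan files $k$ listings at each of the ages $0,w,\dots,(L-1)w$.

By (F4), a family that stays patient has no offer by age $iw$ with probability at most
$$\mathbb E\prod_{l<i}\big(1-X(S+lw,w)\big)^k\le\mathbb E\big(1-X(S,w)\big)^{ki}+o(1).$$
Here we used Hölder's inequality and the fact that $S+lw$ and $S$ have laws within $o(1)$ in total variation. A family with $\tau=0$ pays $ck$. Given $\tau>0$, patience ends before age $Lw$ with probability at most $\theta Lw$. The plan's payoff is therefore at least
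$$p_0\,\mathbb Ef(X(S,w))-ck-\theta Lw-o(1),$$
where
$$f(u)=1-(1-u)^{kL}-ck\sum_{i<L}(1-u)^{ki}.$$

For $u>0$, put $q=1-(1-u)^k$. Then $f(u)=(1-(1-q)^L)(1-ck/q)$. Since $(1-u)^k\le1/(1+ku)$, we have $ck/q\le ck+c/u$. If $q>ck$, then $(1-q)^L\le e^{-ckL}$. If $q\le ck$, then $f(u)\ge1-ck/q$. Also $f\ge-ckL$ everywhere. Hence, with $B=1+ckL$,
$$f(u)\ge1-ck-e^{-ckL}-\min\{c/u,B\}. \tag{12}$$

*Step 3: The cost of obtaining an offer.* The function $u\mapsto\min\{c/u,B\}$ is bounded, nonincreasing and uniformly continuous. We bound its expectation at $u=X(S,w)$ on three events.

- On $\{S\ge s^*\}$, inequalities (7), (9) and (11) give a contribution of at most $ce^{rw}(\Lambda+1/w)/\bar\mu+o(1)$.
- On $\{S<s^*-w\}$, the definition of $s^*$ gives $\mathbb E[I(S+w)-I(S);\,S<s^*-w]\le4rw$. By Markov's inequality and (8), the contribution is at most $ce^M/q_w+4rwB/M+o(1)$ for every $M>0$. With $M=\frac12\log(1/c)$, this vanishes as $c\to0$ for fixed $\eta$.
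- The remaining event has probability at most $w/H=o(1)$.

*Step 4: Conclusion.* By (1) and (3), $\chi:=c\Lambda/\bar\mu$ lies in $[0,1]$. Steps 2 and 3 show that, for small $c$ and $\varepsilon$, the deviation earns at least $p_0(1-\chi)-C\eta$. The equilibrium payoff $(A-c\Lambda)/\lambda$ is no smaller, so
$$A\ge\chi\bar\mu+(1-\chi)\lambda p_0-C\eta\ge\bar A-C\eta.$$
Since $\eta$ is arbitrary and $A\le\bar A$, we obtain (5) and $A\to\bar A$.

The same inequalities force $\chi\to0$ when $\lambda p_0<\bar\mu$, and $\chi\to1$ when $\lambda p_0>\bar\mu$. The payoff $(A-\chi\bar\mu)/\lambda$ tends to $p_0$ in the first case and to $0$ in the second. ∎
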